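# A Short Proof of the Blanc–de Waal–Nain–Towsley Threshold Theorem for a Multiserver Queue with Two Arrival Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** An M/M/$c$ queue receives two Poisson streams, of which only the first is subject to admission control. Admitting a customer of that stream as the $k$-th customer in the system earns a reward $g(k)$. Suppose that $g$ is positive, that $kg(k)$ is nondecreasing for $k\le c$, and that $g$ decreases geometrically from $c$ on. Blanc, de Waal, Nain and Towsley proved that a finite threshold is then optimal for small discount rates and for the average reward, provided that the uncontrolled stream alone is stable and that $g$ is nonincreasing on $[1,c]$. We replace their determinant computations by one comparison of the value function with a geometric sequence. The argument does not need $g$ to be nonincreasing on $[1,c]$, as they anticipated, and it bounds the threshold explicitly. For the average reward, geometric decrease can be weakened to monotone decrease to zero.

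## 1 Introduction

Customers of two classes arrive at a station with $c$ exponential servers of rate $\mu$ and an infinite waiting room. The arrival processes are independent and Poisson, with rates $\lambda_1$ and $\lambda_2$. Every class 2 customer joins the system. A controller may turn a class 1 customer away, or admit it and collect $g(k+1)$, where $k$ is the number of customers already present. The question is whether the discounted reward, or the long-run average reward, is maximized by admitting exactly when $k$ is below some threshold.

Results of this kind are usually obtained by propagating concavity of the value function through value iteration; see Stidham [8] and Koole [4]. That route is not directly available here, since $g$ need be neither convex nor concave. Stidham and Weber [9] avoid convexity in undiscounted problems by using the fact that a queue moves down one step at a time. Sanders et al. [7] study threshold optimality for the average revenue of many-server systems.

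The present model was solved by Blanc, de Waal, Nain and Towsley [2], under conditions (2.1) and (2.2) below, with $\lambda_2<c\mu$ and $g$ nonincreasing on $[1,c]$. Following a device of de Waal (see [10]), they construct a solution of the dynamic programming equation that has a geometric tail. For $\lambda_2=0$ this is brief. For $\lambda_2>0$ they solve a finite linear system for each candidate threshold, and must show that one of these solutions has the right signs. This takes three lemmas and an appendix of more than fifty numbered formulas, largely on determinants. We are not aware of a later proof of the two-stream theorem.

This paper makes three contributions. First, it proves that theorem [2, Proposition 4.3] in about a page. The geometric tail is taken from [2]. The new step is to attach it to the optimal value function itself, at an arbitrary state, and to notice that it is always a *lower bound*. That bound gives admission while a server is idle, the threshold form, and a bound on the threshold, for $\lambda_2=0$ and $\lambda_2>0$ together. Second, the assumption that $g$ is nonincreasing on $[1,c]$ is removed. Its redundancy was conjectured in [2, Remark 4.1] and checked there for $c\le 3$. Third, in the average reward result for rewards that are merely nonincreasing from $c$ on, the hypothesis $\sup_k kg(k)<\infty$ of [2, Proposition 6.1] is weakened to $g(k)\to0$. (Statement numbers refer to the manuscript version of [2].)

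Section 2 sets up the model and recalls the optimality equation. The main theorem is proved in Section 3, and its average reward version in Section 4. Section 5 treats negative and slowly decreasing rewards, and Section 6 gives an application to customers with deadlines.

## 2 The Model

Let $\lambda_1>0$ and $\lambda_2\ge0$. Write $Q(t)$ for the number of customers present at time $t$, and $\mu_k:=\mu\min(k,c)$ for the departure rate when $Q(t)=k$. Terms multiplied by $\mu_0=0$ are omitted throughout.

Except in Section 5.1, the reward function $g:\{1,2,\dots\}\to[0,\infty)$ is bounded by a constant $G$ and has $g(1)>0$. The two conditions on $g$ that we keep from [2] are

$$\mu_kg(k)\le\mu_{k+1}g(k+1),\qquad 1\le k<c,\tag{2.1}$$

$$g(k+1)\le\Psi g(k),\qquad k\ge c,\tag{2.2}$$

where $\Psi\in(0,1)$. Under (2.1), $g_*:=\min_{1\le k\le c}g(k)$ is positive.

A state is a pair $z=(k,x)$. Here $k$ is the number of customers present, and $x$ is $1$ if a class 1 customer awaits a decision and $0$ otherwise. Given an initial state $z$ and a nonanticipative policy $u$, let $R(t)$ be the expected reward collected in $[0,t]$, so that $0\le R(t)\le G(1+\lambda_1t)$. The two criteria are

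$$V_\alpha(z,u):=\int_{[0,\infty)}e^{-\alpha t}\,dR(t)\quad(\alpha>0),\qquad W(z,u):=\liminf_{t\to\infty}\frac{R(t)}t,$$

where the integral includes any reward collected at time $0$. A policy is optimal for a criterion if it maximizes it for every $z$. The *threshold policy* $u_L$ admits a class 1 customer if and only if $k<L$.

Fix $\alpha>0$ and put $V(k):=\sup_uV_\alpha((k,0),u)$, so that $0\le V\le\lambda_1G/\alpha$. With $a^+:=\max(a,0)$, define

$$
\begin{aligned}
Hf(k):={}&\lambda_1\big[g(k+1)+f(k+1)-f(k)\big]^++\lambda_2\big(f(k+1)-f(k)\big)\\
&+\mu_k\big(f(k-1)-f(k)\big)-\alpha f(k).
\end{aligned}\tag{2.3}
$$

The only result from decision theory that we use is the optimality equation for discounted problems with bounded rates and rewards (Puterman [6, Chapters 6 and 11]). It is also the starting point of [2].

**Theorem 2.1** *We have $HV(k)=0$ for all $k\ge0$. The policy $u^*_\alpha$ that admits at queue length $k$ if and only if*

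$$g(k+1)>V(k)-V(k+1)\tag{2.4}$$

*is optimal for the $\alpha$-discounted reward.*

## 3 The Discounted Reward Problem

For $n\ge1$, the polynomial $(1-t)(\mu_n-\lambda_2t)-\alpha t$ has degree at most two, is positive at $0$, and is negative at $1$. It therefore has exactly one zero $\beta_n$ in $(0,1)$, and

$$\alpha=(1-\beta_n)\Big(\frac{\mu_n}{\beta_n}-\lambda_2\Big).\tag{3.1}$$

Write $\beta$ for the common value of $\beta_n$, $n\ge c$. The sign of the polynomial shows that, for $t\in(0,1)$,

$$t<\beta\iff\alpha<(1-t)\Big(\frac{\mu_c}t-\lambda_2\Big).\tag{3.2}$$

Finally, set

$$\kappa:=\frac{\lambda_1g_*}{\lambda_1+\mu_c/\beta}.$$

The main theorem will be read off from the following description of $u^*_\alpha$.

**Proposition 3.1** *Let $\alpha>0$ and assume (2.1). Let $L$ be the smallest queue length at which $u^*_\alpha$ rejects, with $L=\infty$ if there is none. Then:*

1. *$L\ge c$.*
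2. *If (2.2) holds with $\Psi\le\beta$, then $u^*_\alpha=u_L$.*
3. *If (2.2) holds with $\Psi\le\beta$, then $g(k)>\kappa\beta^{k-c}$ for every integer $k$ with $c\le k\le L$.*

Two lemmas are needed. The first is the usual comparison principle for a monotone contraction (Blackwell [1], Denardo [3]), applied after uniformization (Lippman [5]).

**Lemma 3.1** *Let $l\ge0$, and let $f$ be a bounded function on $\{l,l+1,\dots\}$ with $f(l)=V(l)$. If $Hf(k)\ge0$ for all $k>l$, then $f\le V$ on this set. If $Hf(k)=0$ for all $k>l$, then $f=V$ on this set.*

**Proof.** Put $\Lambda:=\lambda_1+\lambda_2+\mu_c$ and

$$
\begin{aligned}
Tf(k)&:=Hf(k)+(\alpha+\Lambda)f(k)\\
&\phantom{:}=\lambda_1\max\{g(k+1)+f(k+1),f(k)\}+\lambda_2f(k+1)+\mu_kf(k-1)+(\mu_c-\mu_k)f(k).
\end{aligned}
$$

The operator $T$ is monotone, and adding a constant $\delta$ to $f$ adds $\Lambda\delta$ to $Tf$. Take $\delta:=\sup_{k\ge l}(f(k)-V(k))$, which is finite and nonnegative. For $k>l$,

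$$(\alpha+\Lambda)\big(f(k)-V(k)\big)\le Tf(k)-TV(k)\le\Lambda\delta.$$

The left side vanishes at $k=l$. Hence $(\alpha+\Lambda)\delta\le\Lambda\delta$, and so $\delta=0$. If $Hf=0$, the same argument applies with $f$ and $V$ exchanged. ∎

**Lemma 3.2** *(a) For every $l\ge0$, we have $V(l+1)\ge\beta_{l+1}V(l)$.*

*(b) Let (2.2) hold with $\Psi\le\beta$. If $l\ge c-1$ and $g(l+1)\le(1-\beta)V(l)$, then $u^*_\alpha$ rejects at every $k\ge l$.*

**Proof.** Let $b:=\beta_{l+1}$ and $f(k):=b^{k-l}V(l)$ for $k\ge l$. By (3.1), $\alpha=\lambda_2(b-1)+\mu_{l+1}(1/b-1)$. Substituting this into (2.3) gives, for $k>l$,

$$Hf(k)=\lambda_1\big[g(k+1)-(1-b)f(k)\big]^++(\mu_k-\mu_{l+1})\Big(\frac1b-1\Big)f(k).\tag{3.3}$$

Both terms are nonnegative. Lemma 3.1 gives $f(l+1)\le V(l+1)$, which is (a).

In case (b) we have $b=\beta$, and $\mu_k=\mu_{l+1}$ for $k>l$. Moreover, by (2.2),

$$g(k+1)\le\beta^{k-l}g(l+1)\le(1-\beta)f(k)=f(k)-f(k+1),\qquad k\ge l.\tag{3.4}$$

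Thus both terms of (3.3) vanish, and $f=V$ by Lemma 3.1. Now (3.4) says that (2.4) fails at every $k\ge l$. ∎

**Proof of Proposition 3.1.** Statements 1 and 2 are trivial if $L=\infty$. If $L<\infty$, put $y:=V(L)-V(L+1)$ and $b:=\beta_{L+1}$. Rejection at $L$ and Lemma 3.2(a) give

$$g(L+1)\le y\le(1-b)V(L).\tag{3.5}$$

*Statement 1.* Suppose that $L<c$. Then $y\ge g_*>0$. We also have

$$\mu_L\big(V(L-1)-V(L)\big)\le\mu_{L+1}y.$$

Indeed, the left side is zero if $L=0$. If $L\ge1$, admission at $L-1$ and (2.1) bound it by $\mu_Lg(L)\le\mu_{L+1}g(L+1)\le\mu_{L+1}y$. The equation $HV(L)=0$, together with (3.1) and (3.5), now yields

$$
\begin{aligned}
\alpha V(L)&=\mu_L\big(V(L-1)-V(L)\big)-\lambda_2y\\
&\le(\mu_{L+1}-\lambda_2)y<\Big(\frac{\mu_{L+1}}b-\lambda_2\Big)y=\frac{\alpha y}{1-b}\le\alpha V(L),
\end{aligned}
$$

a contradiction.

*Statement 2.* Since $L\ge c$, we have $b=\beta$. By (3.5), Lemma 3.2(b) applies with $l=L$.

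*Statement 3.* Here $L$ may be infinite. If $c\le k\le L$, the policy admits at $k-1$. Lemma 3.2(b), followed by Lemma 3.2(a), gives

$$g(k)>(1-\beta)V(k-1)\ge\beta^{k-c}(1-\beta)V(c-1).$$

It remains to show that $(1-\beta)V(c-1)\ge\kappa$. Let $j$ minimize $V$ over $\{0,\dots,c-1\}$. Then $\mu_j(V(j-1)-V(j))\ge0$. Also $V(j+1)\ge\beta V(j)$, by minimality if $j<c-1$ and by Lemma 3.2(a) if $j=c-1$. Since $a^+\ge a$, the equation $HV(j)=0$ implies

$$\alpha V(j)\ge\lambda_1g_*-(\lambda_1+\lambda_2)(1-\beta)V(j).$$

By (3.1), this is the inequality $(1-\beta)V(j)\ge\kappa$. As $V(c-1)\ge V(j)$, the proof is complete. ∎

Now define

$$\alpha_1:=(1-\Psi)\Big(\frac{c\mu}\Psi-\lambda_2\Big).$$

This number is positive when $\lambda_2\Psi<c\mu$, and in particular when $\lambda_2<c\mu$. By (3.2), $\alpha<\alpha_1$ is equivalent to $\Psi<\beta$, which is the condition imposed on the discount rate in [2]. We arrive at the main theorem.

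**Proposition 3.2** *Assume (2.1), (2.2) and $0<\alpha<\alpha_1$. Then the optimal policy $u^*_\alpha$ is a threshold policy $u_{L_\alpha}$, with*

$$c\le L_\alpha<c+\frac{\log\big(g(c)/\kappa\big)}{\log(\beta/\Psi)}.\tag{3.6}$$

*For each $\alpha_2\in(0,\alpha_1)$, the thresholds $L_\alpha$ with $0<\alpha\le\alpha_2$ are uniformly bounded.*

**Proof.** Proposition 3.1 gives the threshold form and $L_\alpha\ge c$. For every integer $k$ with $c\le k\le L_\alpha$, it also gives

$$\kappa\beta^{k-c}<g(k)\le\Psi^{k-c}g(c).$$

Since $\Psi<\beta$, this proves that $L_\alpha$ is finite and satisfies (3.6). By (3.2), $\beta$ is nonincreasing in $\alpha$, and hence so is $\kappa$. The right side of (3.6) is therefore largest on $(0,\alpha_2]$ at $\alpha_2$. ∎

Proposition 3.2 contains [2, Proposition 4.3]. Taking $\lambda_2=0$ in Propositions 3.1 and 3.2 recovers the single-stream results of [2, Section 3].

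Let us comment on the difference between the two proofs. In [2] the geometric tail is imposed on the increments of $V$. For $\lambda_2>0$ this requires a matching relation at the junction which, as the authors point out, is not known beforehand to hold for the optimal solution. They therefore construct the part below the threshold as well. A tail attached to $V$ itself has to match only the value $V(l)$, and Lemma 3.1 does not look below $l$. Lemma 3.2(a) also has a simple meaning. Starting from $l+1$, the controller may reject everyone until the queue length falls to $l$, and the expected discount over that wait is at least $\beta_{l+1}$.

**Remark 3.1** As in [2, Remark 2.1], other positive rates $\mu_1,\dots,\mu_{c-1}$ satisfying (2.1) may be used. Our proof needs only $\mu_1\le\dots\le\mu_c$, which follows from (2.1) when $g$ is nonincreasing on $[1,c]$. If $\lambda_2=0$, even this is unnecessary. Lemma 3.2(a) is then immediate from $HV(l+1)=0$, and Lemma 3.1 is needed only for $l\ge c-1$.

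## 4 The Average Reward Problem

We let $\alpha\downarrow0$ in the standard way, as in [2, Section 5]. Fubini's theorem gives

$$\alpha V_\alpha(z,u)=\int_0^\infty e^{-s}\,\alpha R(s/\alpha)\,ds.$$

By Fatou's lemma, every policy satisfies

$$W(z,u)\le\liminf_{\alpha\downarrow0}\alpha V_\alpha(z,u).\tag{4.1}$$

Suppose that $\lambda_2<c\mu$ and $L<\infty$. Under $u_L$, the queue length is a birth and death process with birth rate $\lambda_2$ and death rate $c\mu$ in all large states, so its law converges to a stationary law. The reward rate $\lambda_1E[g(Q(t)+1)\mathbf 1\{Q(t)<L\}]$ therefore converges, and so does $R(t)/t$. Dominated convergence gives

$$W(z,u_L)=\lim_{\alpha\downarrow0}\alpha V_\alpha(z,u_L).\tag{4.2}$$

**Proposition 4.1** *Assume (2.1) and (2.2). If $\lambda_2<c\mu$, then some $u_L$ with $c\le L<\infty$ is average optimal. If $\lambda_2\ge c\mu$, then every policy has average reward zero and is thus average optimal.*

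**Proof.** Let $\lambda_2<c\mu$. By Proposition 3.2, $L_\alpha$ takes one finite value $L\ge c$ along some sequence $\alpha\downarrow0$. Along that sequence, $\alpha V_\alpha(z,u)\le\alpha V_\alpha(z,u_L)$ for all $z$ and $u$. By (4.1) and (4.2), $W(z,u)\le W(z,u_L)$.

Let $\lambda_2\ge c\mu$. Under any policy, $Q(t)$ is stochastically at least the length of an initially empty M/M/$c$ queue fed by class 2 alone. That queue is not positive recurrent, so $Q(t)\to\infty$ in probability. Since $g(k)\to0$, the reward rate, which is at most $\lambda_1E[g(Q(t)+1)]$, tends to zero. ∎

## 5 Extensions of the Model

Both extensions considered in [2, Section 6] follow from statement 3 of Proposition 3.1.

### 5.1 Rewards of either sign

Let $g$ be real-valued, and suppose that for some integer $C>c$ we have $g(k)>0$ for $k<C$ and $g(k)\le0$ for $k\ge C$. Assume (2.1), and assume (2.2) for $c\le k\le C-2$.

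Then $g^+$ satisfies (2.1) and (2.2). By statement 3, the thresholds $L$ that Propositions 3.2 and 4.1 provide for $g^+$ lie in $[c,C-1]$. Such a policy $u_L$ earns the same under $g$ as under $g^+$, while no policy earns more under $g$ than under $g^+$. These threshold policies are therefore optimal for $g$ too: for the discounted reward when $0<\alpha<\alpha_1$, and for the average reward when $\lambda_2<c\mu$.

### 5.2 Slowly decreasing rewards

As in [2, Section 6.2], we damp the rewards by a geometric factor. Choosing this factor to be $\beta$ lets us remove the damping and the discounting in a single limit.

**Proposition 5.1** *Assume (2.1), and let $g(k)$ be nonincreasing for $k\ge c$ with limit zero. Then the conclusions of Proposition 4.1 hold.*

**Proof.** The argument for $\lambda_2\ge c\mu$ used only $g(k)\to0$. Let $\lambda_2<c\mu$. By (3.2), $\beta\to1$ as $\alpha\downarrow0$, so $\kappa$ has a positive limit.

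The reward function $g_\alpha(k):=\beta^{(k-c)^+}g(k)$ agrees with $g$ on $[1,c]$ and satisfies (2.2) with $\Psi=\beta$. By Proposition 3.1, its $\alpha$-discounted problem has an optimal threshold $L_\alpha\ge c$, and $g(k)>\kappa$ for $c\le k\le L_\alpha$. Since $g(k)\to0$, these thresholds are bounded for small $\alpha$. They take one value $L$ along some sequence $\alpha\downarrow0$.

Put $\varepsilon_\alpha:=\sup_k|g(k)-g_\alpha(k)|$. This tends to zero, because $g(k)\to0$ and $\beta\to1$. Replacing $g$ by $g_\alpha$ changes $\alpha V_\alpha(z,u)$ by at most $(\alpha+\lambda_1)\varepsilon_\alpha$. Along the chosen sequence we thus have, for the rewards $g$,

$$\alpha V_\alpha(z,u)\le\alpha V_\alpha(z,u_L)+2(\alpha+\lambda_1)\varepsilon_\alpha .$$

The result follows from (4.1) and (4.2). ∎

## 6 An Application

Consider the deadline model of [2, Section 7], with service in order of arrival. Class 1 customers have i.i.d. deadlines, distributed as $D$, which are independent of the arrivals and service times and are not seen by the controller. Admitted customers stay until they are served. The reward for an admission is the probability that the customer meets its deadline, so $W$ measures the class 1 goodput. Thus

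$$g(k)=P\big(S+E_1+\dots+E_{(k-c)^+}\le D\big),$$

where $S$ is exponential with rate $\mu$, the $E_i$ are exponential with rate $c\mu$, and all the variables are independent.

If $0<D<\infty$ almost surely, then $g$ is a positive constant on $[1,c]$, is nonincreasing, and tends to zero. By Proposition 5.1, when $\lambda_2<c\mu$ a finite threshold $L\ge c$ maximizes the goodput, with no condition on the tail or failure rate of $D$.
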